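\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\dt}{\Delta t}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Swarm-based optimization with jumps:\\ a short proof of convergence via free transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Swarm-based optimization with jumps is a gradient-free method in which particles fly freely and, at random times, resample their velocity towards a consensus point. Borghi, Im and Pareschi showed that its kinetic model approaches the global minimizer exponentially fast, up to any prescribed accuracy, for non-degenerate Gaussian noise in a compact domain. We give a self-contained proof of their theorem in a little over one page. The main observation is that slow particles which start near the minimizer and have not yet jumped are enough to determine the consensus point. The law of the resampled velocities therefore never has to be bounded from below. The proof covers all parameters allowed by the original one. It applies without change to degenerate noise and unbounded domains, and it needs no growth condition around the minimizer. A short variant treats Cauchy noise.
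\end{abstract}

\bigskip
\noindent\textbf{Keywords:} swarm-based optimization, BGK model, Laplace principle, free transport, global optimization

\bigskip
\noindent\textbf{MSC codes:} 65K10, 90C26, 65C35, 82C40

\tableofcontents

\section{Introduction}

Many methods for non-convex optimization move a population of candidate solutions using only values of the objective function. Particle Swarm Optimization (PSO) \cite{KE} and Consensus-Based Optimization (CBO) \cite{PTTM} are two well-known examples. Large populations can be described by the law of a single nonlinear process, and this has led to a convergence theory for CBO \cite{CCTT,FKR} and for regularized versions of PSO \cite{GP,HQR}. In this setting, Borghi, Im and Pareschi \cite{BIP} introduced a second-order method whose velocities change by random jumps. Its kinetic model is of Bhatnagar--Gross--Krook (BGK) type. Their main convergence theorem \cite[Theorem 4.1]{BIP} states that a position-velocity error decays exponentially until it reaches a given accuracy.

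Results of this kind are usually proved by the strategy of Fornasier, Klock and Riedl \cite{FKR,FKRa}. A Lyapunov estimate reduces the problem to showing that the consensus point is close to the minimizer. This follows from a quantitative Laplace principle, once the mass near the minimizer is bounded from below. The mass bound is the delicate step, and it is normally extracted from the noise. In \cite{FKR,FKRa} one follows the evolution of a mollifier under the diffusion. For genetic algorithms \cite{BP} and for time-discrete PSO \cite{BHK}, one uses non-degenerate Gaussian increments.

The proof in \cite{BIP}, which is the only proof of that theorem we know of, takes the latter route. It bounds a Gaussian density from below to obtain mass in velocity space \cite[Lemma 4.1]{BIP}. It transfers this mass to position space, step by step, by conditioning \cite[Proposition 4.2]{BIP}. It then invokes the quantitative Laplace principle of \cite{FKRa}. These steps require a positive noise floor, a compact domain, and an inverse continuity condition on the objective.

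For a jump process there is a more direct source of mass. With probability $e^{-\nu t}$, where $\nu$ is the jump frequency, a particle has not jumped by time $t$. If it started near the minimizer with a small velocity, it is still near the minimizer, whatever the rest of the swarm has done. In this paper we use this observation to:
\begin{enumerate}[label=\roman*)]
\item replace the three results just mentioned by one short lemma, in which the noise does not appear (Lemma \ref{lem:consensus});
\item prove \cite[Theorem 4.1]{BIP} under weaker assumptions, which include the algorithm as originally formulated, on $\RR^d$ and without noise floor (Theorem \ref{thm:main});
\item extend the result to heavy-tailed noise in bounded domains (Proposition \ref{prop:heavy}).
\end{enumerate}
Unbounded domains and more general noise are both listed as open directions in \cite[Section 6]{BIP}.

Several ingredients are borrowed. Bounding a kinetic density from below by its damped free transport part is classical; for the BGK equation see \cite{PP}. The splitting of the weighted average in Lemma \ref{lem:consensus} is the usual proof of the Laplace principle, as in \cite{FKR}. The error functional and its one-step estimate are due to \cite{BIP}, and Lemma \ref{lem:step} is a condensed form of their computation. The final induction is a discrete version of the stopping argument in \cite{FKR}; see also \cite{BHK}. Our contribution is the use of the free transport bound to locate the consensus point. None of the cited results is needed to check the proofs.

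Section \ref{sec:model} recalls the model. Section \ref{sec:convergence} contains the theorem and its complete proof. Heavy-tailed noise is considered in Section \ref{sec:heavy}, and Section \ref{sec:conclusion} discusses the limits of the argument.

\section{The swarm with jumps and its kinetic description}
\label{sec:model}

Let $\DD\subseteq\RR^d$ be closed and convex, and let $\FF:\DD\to\RR$ be the objective function. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the component-wise product. The Euclidean projection $\Pi_\DD$ onto $\DD$ is $1$-Lipschitz and fixes every point of $\DD$. For $\alpha>0$, the consensus point of a probability measure $\rho$ on $\DD$ is
\[
X^\alpha[\rho]:=\frac{\int x\,\omega_\alpha(x)\,\rho(dx)}{\int\omega_\alpha(x)\,\rho(dx)},
\qquad \omega_\alpha(x):=e^{-\alpha\FF(x)}.
\]

Fix $\lambda,\sigma,\nu,\dt>0$ and a noise floor $\sigma_0\ge0$. Let the random variables $(X_0,V_0)\sim f_0$, $T_k\sim\mathrm{Bern}(e^{-\nu\dt})$ and $\xi_k\sim\mathcal N(0,I_d)$, $k\geq0$, be independent. The nonlinear process of \cite[Section 3.2]{BIP} is
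\begin{equation}\label{eq:process}
V_{k+1}=T_kV_k+(1-T_k)W_k,\qquad X_{k+1}=\Pi_\DD(X_k+\dt\,V_{k+1}),
\end{equation}
where the resampled velocity has components
\begin{equation}\label{eq:W}
(W_k)_\ell=\lambda(X^\alpha[\rho_k]-X_k)_\ell+\sigma\big(\sigma_0+|(X^\alpha[\rho_k]-X_k)_\ell|\big)\xi_{k,\ell},
\qquad \ell=1,\dots,d.
\end{equation}
Here $\rho_k:=\mathrm{Law}(X_k)$, and we set $f_k:=\mathrm{Law}(X_k,V_k)$. A jump takes place at step $k$ when $T_k=0$.

As in \cite{BIP}, the distance from the minimizer $x^*$ is measured, for a weight $\gamma>0$, by
\begin{equation}\label{eq:H}
\HH[f]:=\int\big(\gamma|x-x^*|+|v-\lambda(x^*-x)|\big)\,f(dx,dv).
\end{equation}

\section{Convergence to the global minimum}
\label{sec:convergence}

\subsection{Assumptions and main result}

\begin{assumption}\label{ass}
The function $\FF$ is continuous, and there is a point $x^*\in\DD$ such that:
\begin{itemize}
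\item[(A1)] (separated minimizer) $\inf\{\FF(x):x\in\DD,\ |x-x^*|\ge\eta\}>\FF(x^*)$ for every $\eta>0$;
\item[(A2)] (initial data) the probability measure $f_0$ on $\DD\times\RR^d$ has finite first moments, and $(x^*,0)\in\operatorname{supp}f_0$.
\end{itemize}
\end{assumption}

By (A1) the weight $\omega_\alpha$ is bounded. Hence, by induction, every $X^\alpha[\rho_k]$ is well defined and every $f_k$ has finite first moments. We take the parameters in the range
\begin{equation}\label{eq:range}
\lambda+\frac{2\nu\sigma}{\lambda}<\gamma<\nu-\lambda,\qquad(\gamma+\lambda)\dt\le1.
\end{equation}
For example, $\lambda=1$, $\sigma=1/10$, $\nu=5$, $\gamma=3$ and $\dt\le1/4$ are admissible in every dimension. Set
\begin{equation}\label{eq:A}
\kappa:=1+(\gamma+\lambda)\dt,\qquad
A:=\min\left\{\lambda-\frac{\lambda^2+\kappa\nu\sigma}{\gamma},\ \frac{1-\kappa e^{-\nu\dt}}{\dt}\right\}.
\end{equation}
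Condition \eqref{eq:range} gives $\kappa\le2$ and $\kappa<1+\nu\dt<e^{\nu\dt}$, and therefore $0<A\dt<1$.

\begin{theorem}[Main convergence theorem]\label{thm:main}
Let Assumption \ref{ass} and \eqref{eq:range} hold. Fix an accuracy $0<\e<\HH[f_0]$, and let
\[
0\le\sigma_0<\frac{A\e}{4\nu\sigma\sqrt d},\qquad
T^\star:=\frac2A\log\left(\frac{2\HH[f_0]}{\e}\right).
\]
Then, for all sufficiently large $\alpha$,
\begin{equation}\label{eq:hit}
\min_{k\dt\in[0,T^\star]}\HH[f_k]\le\e.
\end{equation}
Moreover, up to and including the first step $k$ with $\HH[f_k]\le\e$,
\begin{equation}\label{eq:decay}
\HH[f_k]\le e^{-kA\dt/2}\,\HH[f_0].
\end{equation}
\end{theorem}

If $\e\ge\HH[f_0]$, the accuracy is already attained at $k=0$.

\begin{remark}[Relation to the original statement]
Theorem 4.1 of \cite{BIP} asserts that \eqref{eq:hit} and \eqref{eq:decay} hold, with the same formula for $T^\star$, for some positive parameters and all large $\alpha$. It assumes that $\DD$ is compact, that $\operatorname{supp}f_0=\DD\times\RR^d$, and that $\FF$ is continuous, has a unique minimizer and satisfies an inverse continuity condition. Convexity of $\DD$, $x^*\in\DD$ and $\HH[f_0]<\infty$ are implicit in that statement. Under these hypotheses (A2) is immediate and (A1) follows from compactness, so Theorem \ref{thm:main} contains that result.

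Nothing is lost in the constants either. The proof in \cite{BIP} takes
\[
2\lambda+\frac{4\nu\sigma\sqrt d}{\lambda}\le\gamma\le\nu-2\lambda,\qquad(\gamma+\lambda)\dt\le1,\qquad e^{-\nu\dt}\le1-\frac{\nu\dt}2,
\]
which implies \eqref{eq:range}. For such parameters, our factor $1-A\dt$ is at most the factor $\max\{C_1,C_2\}$ computed in the proof of \cite[Proposition 4.3]{BIP}. The noise floor used there, $\sigma_0\le A\e/(4\nu(\lambda+\sigma\sqrt d))$, is also admissible here.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

After a translation and the addition of a constant to $\FF$, we may assume $x^*=0$ and $\FF(0)=0$. We write
\[
m_k:=X^\alpha[\rho_k],\qquad N_k:=\gamma|X_k|+|V_k+\lambda X_k|,\qquad H_k:=\HH[f_k]=\BE N_k.
\]
We first locate the consensus point.

\begin{lemma}\label{lem:consensus}
For every $\tau>0$ and $\eta\in(0,1)$ there is $\alpha_0=\alpha_0(\tau,\eta,\nu,\FF,f_0)$ such that
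\[
|m_k|\le\eta\,(1+\BE|X_k|)\qquad\text{whenever }\alpha\ge\alpha_0\text{ and }k\dt\le\tau.
\]
\end{lemma}

\begin{proof}
By (A1) and continuity there are $q,r>0$ such that, on $\DD$, we have $\FF(x)\ge2q$ for $|x|\ge\eta$ and $\FF(x)\le q$ for $|x|\le r$. By (A2), $\mu:=\mathbb P(|X_0|+\tau|V_0|\le r)>0$.

The event $\{T_0=\dots=T_{k-1}=1\}$ is independent of $(X_0,V_0)$ and has probability $e^{-\nu k\dt}\ge e^{-\nu\tau}$. On this event the velocity stays equal to $V_0$. Since $|\Pi_\DD(y)|\le|y|$, we then have $|X_k|\le|X_0|+\tau|V_0|$. Hence
\begin{equation}\label{eq:mass}
\mathbb P(|X_k|\le r)\ge\mu e^{-\nu\tau},\qquad\text{and so}\qquad\BE\,\omega_\alpha(X_k)\ge\mu e^{-\nu\tau-\alpha q}.
\end{equation}
Since $|x|\,\omega_\alpha(x)\le\eta\,\omega_\alpha(x)+e^{-2\alpha q}|x|$ on $\DD$, it follows that
\[
|m_k|\le\frac{\BE[\,|X_k|\,\omega_\alpha(X_k)]}{\BE\,\omega_\alpha(X_k)}\le\eta+\frac{e^{\nu\tau-\alpha q}}{\mu}\,\BE|X_k|.
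\]
The claim holds with $\alpha_0:=(\nu\tau-\log(\mu\eta))/q$.
\end{proof}

Next, we estimate the error over one step.

\begin{lemma}\label{lem:step}
For all $k\ge0$, with $b_k:=\sigma\sigma_0\sqrt d+(\lambda+\sigma)|m_k|$,
\[
H_{k+1}\le(1-A\dt)H_k+2\nu\dt\,b_k.
\]
\end{lemma}

\begin{proof}
Put $U:=V_{k+1}+\lambda X_k$. The projection is $1$-Lipschitz and fixes both $0$ and $X_k$, so
\begin{align*}
|X_{k+1}|&\le|X_k+\dt\,V_{k+1}|\le(1-\lambda\dt)|X_k|+\dt\,|U|,\\
|V_{k+1}+\lambda X_{k+1}|&\le|U|+\lambda|X_{k+1}-X_k|\le|U|+\lambda\dt\,(|U|+\lambda|X_k|).
\end{align*}
Adding $\gamma$ times the first line to the second gives
\begin{equation}\label{eq:transport}
N_{k+1}\le\big(\gamma-\lambda(\gamma-\lambda)\dt\big)|X_k|+\kappa|U|.
\end{equation}
Without a jump, $U=V_k+\lambda X_k$. A jump has probability $1-e^{-\nu\dt}\le\nu\dt$, and in that case $U$ equals
\begin{equation}\label{eq:jump}
W_k+\lambda X_k=\lambda m_k+\sigma\,a\odot\xi_k,\qquad|a|\le\sigma_0\sqrt d+|m_k|+|X_k|,
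\end{equation}
where $a_\ell:=\sigma_0+|(m_k-X_k)_\ell|$. As $\BE[\,|a\odot\xi_k|^2\mid X_k]=|a|^2$, Jensen's inequality gives $\BE|a\odot\xi_k|\le\BE|a|$. Since $T_k$ is independent of $(X_k,V_k,\xi_k)$, we obtain
\[
\BE|U|\le e^{-\nu\dt}\,\BE|V_k+\lambda X_k|+\nu\dt\,(\sigma\,\BE|X_k|+b_k).
\]
Taking expectations in \eqref{eq:transport} now yields
\[
H_{k+1}\le\big(\gamma-(\lambda\gamma-\lambda^2-\kappa\nu\sigma)\dt\big)\BE|X_k|+\kappa e^{-\nu\dt}\,\BE|V_k+\lambda X_k|+\kappa\nu\dt\,b_k.
\]
The claim follows from \eqref{eq:A} and $\kappa\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $\sigma_0$ allows us to fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
\sigma\sigma_0\sqrt d+(\lambda+\sigma)\,\eta\,(1+\e/\gamma)\le\frac{A\e}{4\nu}.
\end{equation}
Let $\alpha\ge\alpha_0$, with $\alpha_0$ given by Lemma \ref{lem:consensus} for this $\eta$ and $\tau=T^\star$. Put $K:=\lfloor T^\star/\dt\rfloor$, and suppose that $k\le K$ and $H_k>\e$. We use Lemma \ref{lem:consensus} with $\BE|X_k|\le H_k/\gamma$, and then \eqref{eq:eta} multiplied by $H_k/\e>1$, to get
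\[
b_k\le\sigma\sigma_0\sqrt d+(\lambda+\sigma)\,\eta\,(1+H_k/\gamma)\le\frac{AH_k}{4\nu}.
\]
By Lemma \ref{lem:step}, $H_{k+1}\le(1-A\dt/2)H_k\le e^{-A\dt/2}H_k$.

Thus \eqref{eq:decay} holds for all $k\le\min\{K,k_\e\}$, where $k_\e:=\inf\{k:H_k\le\e\}$. If $k_\e>K$, then
\[
\e<H_K\le e^{-A(T^\star-\dt)/2}H_0=\frac{e^{A\dt/2}}2\,\e<\e,
\]
because $A\dt<1$. This is impossible, so $k_\e\le K$, and both claims follow.
\end{proof}

\begin{remark}[Dependence on the step size]
The threshold $\alpha_0$ of Lemma \ref{lem:consensus} does not involve $\dt$, and $A$ has a positive limit as $\dt\to0$. The value of $\alpha$ required by Theorem \ref{thm:main} therefore stays bounded in the continuous-time limit, for fixed $\sigma_0$ below the limit of its upper bound. In \cite{BIP} the mass bound loses a fixed factor at every step, and the resulting threshold grows like $1/\dt$.
\end{remark}

\section{Extension to heavy-tailed noise}
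\label{sec:heavy}

This section is not needed for Theorem \ref{thm:main}. The experiments in \cite{BIP} also use Cauchy noise, for which $\HH$ is in general infinite after one step. Since Lemma \ref{lem:consensus} does not involve the noise, it is enough to lower the order of the moment. Moments of order below the tail index were used for first-order CBO with stable noise in \cite{AAFH}.

Let $s\in(0,1)$, and let the $\xi_k$ have any common law with $M:=\BE\max_\ell|\xi_{k,\ell}|^s<\infty$. Cauchy noise qualifies for every such $s$. Define
\[
\HH_s[f]:=\int\big(\gamma|x-x^*|+|v-\lambda(x^*-x)|\big)^s f(dx,dv),\qquad
A_s:=sA-2\nu M(\sigma/\gamma)^s.
\]
With the other parameters fixed, $A_s>0$ for all sufficiently small $\sigma$.

\begin{proposition}\label{prop:heavy}
Let $\DD$ be bounded, let Assumption \ref{ass} and \eqref{eq:range} hold, and suppose that $A_s>0$. Let $0<\e<\HH_s[f_0]$, and let $\sigma_0\ge0$ satisfy $M(\sigma\sigma_0\sqrt d)^s<A_s\e/(4\nu)$. Then \eqref{eq:hit} and \eqref{eq:decay} hold for all sufficiently large $\alpha$, with $\HH_s$ and $A_s$ in place of $\HH$ and $A$, also in the definition of $T^\star$.
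\end{proposition}

\begin{proof}
We keep the previous normalization and notation. By \eqref{eq:transport},
\[
N_{k+1}\le Y+2(1-T_k)|W_k+\lambda X_k|,\qquad
Y:=\big(\gamma-\lambda(\gamma-\lambda)\dt\big)|X_k|+\kappa T_k|V_k+\lambda X_k|\geq0.
\]
By \eqref{eq:A}, $\BE[Y\mid X_k,V_k]\le(1-A\dt)N_k$. Concavity of $t\mapsto t^s$ then gives $\BE Y^s\le(1-sA\dt)\HH_s[f_k]$. The same function is subadditive, so \eqref{eq:jump} and $|X_k|\le N_k/\gamma$ give
\[
\BE|W_k+\lambda X_k|^s\le M(\sigma/\gamma)^s\,\HH_s[f_k]+\tilde b_k,\qquad
\tilde b_k:=M(\sigma\sigma_0\sqrt d)^s+(\lambda^s+M\sigma^s)|m_k|^s.
\]
Using subadditivity once more, and the independence of $T_k$, we find
\[
\HH_s[f_{k+1}]\le(1-A_s\dt)\,\HH_s[f_k]+2\nu\dt\,\tilde b_k.
\]
For $k\dt\le T^\star$ and large $\alpha$, Lemma \ref{lem:consensus} gives $|m_k|\le\eta(1+\operatorname{diam}\DD)$. A small enough $\eta$ therefore ensures $\tilde b_k\le A_s\e/(4\nu)$. Consequently $\HH_s[f_{k+1}]\le(1-A_s\dt/2)\HH_s[f_k]$ whenever $k\dt\le T^\star$ and $\HH_s[f_k]>\e$. Since $A_s\dt<1$, the last paragraph of the proof of Theorem \ref{thm:main} applies unchanged.
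\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The convergence of the kinetic swarm with jumps follows from two facts. The particles that have not jumped keep the consensus point near the minimizer, and the jumps steer the other particles towards that point. The noise enters only through an upper bound on one moment.

The proof also shows the limits of the statement. It relies on the mass that $f_0$ places near $(x^*,0)$, so it says nothing about the ability of the noise to discover a minimizer outside the initial support. Like the theorem of \cite{BIP}, it concerns the kinetic model on a finite time horizon, and the bound \eqref{eq:mass} deteriorates as the horizon grows. Estimates that are uniform in time for a fixed $\alpha$, such as those obtained for PSO in \cite{BHK}, would require a further argument.

\begin{thebibliography}{99}

\bibitem{AAFH}
P.~Aceves-Sanchez, G.~Albi, F.~Ferrarese, and M.~Herty, \emph{Consensus-based optimization with $\alpha$-stable jump processes}, arXiv:2604.05626, 2026.

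\bibitem{BHK}
G.~Borghi, H.~Huang, and D.~Kim, \emph{Long-time stability and convergence of particle swarm optimization}, arXiv:2607.24696, 2026.

\bibitem{BIP}
G.~Borghi, H.~Im, and L.~Pareschi, \emph{Swarm-based optimization with jumps: a kinetic BGK framework and convergence analysis}, arXiv:2507.00871, 2025.

\bibitem{BP}
G.~Borghi and L.~Pareschi, \emph{Kinetic description and convergence analysis of genetic algorithms for global optimization}, arXiv:2310.08562, 2023.

\bibitem{CCTT}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci., 28 (2018), pp.~1037--1066.

\bibitem{FKRa}
M.~Fornasier, T.~Klock, and K.~Riedl, \emph{Convergence of anisotropic consensus-based optimization in mean-field law}, in Applications of Evolutionary Computation, Springer, 2022; arXiv:2111.08136.

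\bibitem{FKR}
M.~Fornasier, T.~Klock, and K.~Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim., 34 (2024), pp.~2973--3004.

\bibitem{GP}
S.~Grassi and L.~Pareschi, \emph{From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit}, Math. Models Methods Appl. Sci., 31 (2021), pp.~1625--1657.

\bibitem{HQR}
H.~Huang, J.~Qiu, and K.~Riedl, \emph{On the global convergence of particle swarm optimization methods}, Appl. Math. Optim., 88 (2023), article 30.

\bibitem{KE}
J.~Kennedy and R.~Eberhart, \emph{Particle swarm optimization}, in Proceedings of the IEEE International Conference on Neural Networks, vol.~4, 1995, pp.~1942--1948.

\bibitem{PP}
B.~Perthame and M.~Pulvirenti, \emph{Weighted $L^\infty$ bounds and uniqueness for the Boltzmann BGK model}, Arch. Rational Mech. Anal., 125 (1993), pp.~289--295.

\bibitem{PTTM}
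R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci., 27 (2017), pp.~183--204.

\end{thebibliography}

\end{document}
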